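# Optimality of the preconditioned conjugate gradient method among subsystem methods for generalized least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds are proved for iterative methods for the problem

$$\min\,(Ax-b)^{\mathrm T}W^{-1}(Ax-b),$$

where $A\in\mathbb R^{m\times n}$ and $W$ is symmetric positive definite. The methods may be randomized and may use $W$ freely. They reach $A$ only through products and through solves with subsystems, which can be chosen adaptively at every step. Suppose that the subsystems are square submatrices, $m=2n$, and $n$ is large in terms of $\beta=\kappa(W)\ge 9$ and the accuracy $\varepsilon\le\beta^{-3}$. Then order $\beta^{1/4}\sqrt{n\log(1/\varepsilon)}$ operations are necessary in the worst case to approximate the fitted vector. The conjugate gradient method of Yuan and Iusem attains this order with one suitable submatrix and without inverting $W$. A nonasymptotic bound is also given for subsystems formed from any $d$ linear combinations of the rows. When $m,n,d$ grow proportionally, it shows that the squared error cannot decay at a better worst-case rate than $n(m-d)/(d(m-n))$ per solve, the rate of conjugate gradients with one fixed random subsystem.

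*Keywords:* Generalized least squares problems; Preconditioned conjugate gradient method; Lower bounds

*AMS classifications:* 65F20, 65F10, 68Q17

## 1. Introduction

Yuan and Iusem [14] reduced the generalized least squares problem

$$\min_{x\in\mathbb R^n}(Ax-b)^{\mathrm T}W^{-1}(Ax-b),\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n<m$ and $W$ is symmetric positive definite, to a system in which no inverse of $W$ occurs. Let the first $n$ rows of $A$ form a nonsingular matrix $A_1$, let $A_2$ contain the other rows, and put $P=A_2A_1^{-1}$. If $x^*$ solves (1.1), the two blocks of $r^*=W^{-1}(b-Ax^*)$ satisfy $r_1=-P^{\mathrm T}r_2$ and

$$Er_2=b_2-Pb_1,\qquad E=(P,\ -I)\,W\begin{pmatrix}P^{\mathrm T}\\-I\end{pmatrix}.\tag{1.2}$$

This gives the following method.

**Algorithm 1.1** (Yuan and Iusem).

1. Compute a factorization of $A_1$.
2. Apply $k$ conjugate gradient steps to (1.2), starting from zero. Call the result $r_2^{(k)}$ and put $r_1^{(k)}=-P^{\mathrm T}r_2^{(k)}$.
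3. Form the approximation $\hat v=b-Wr^{(k)}$ of $Ax^*$, and obtain $x$ from $A_1x=\hat v_1$.

They bounded the error in terms of $\|P\|_2$ and $\kappa(W)$, and compared the method with 2-cyclic SOR, as Freund [9] had done for $W=I$. Later work addressed the choice of $A_1$ [1, 3]. These comparisons give both competitors the same $A_1$ and rest on minimization over a Krylov subspace. They leave open whether Algorithm 1.1 makes the best use of square solves. A competitor could choose a new submatrix at each step, guided by everything computed so far, and could apply $W^{-1}$ or the inverses of submatrices of $W$. Its iterates would not lie in one Krylov subspace.

The known lower bounds do not cover such competitors. Those of Nemirovski and Yudin [12], Braverman et al. [4], and Dereziński, Epperly and Meyer [5] concern products with one fixed matrix. Epperly and Webber [7] found the minimax error of a single sketched solve. The closest work is that of Lacotte and Pilanci [11]. For first-order methods preconditioned by one fixed random orthogonal sketch with $d$ rows, they found the optimal asymptotic rate

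$$\rho=\frac{n(m-d)}{d(m-n)}\tag{1.3}$$

for the squared error. They list the optimal rate with refreshed sketches as unknown.

We prove lower bounds for all methods that reach $A$ through products and adaptively chosen subsystem solves. Theorem 3.2 shows that no choice of $d$-row subsystems improves on (1.3). Theorem 4.4 and Corollary 4.5 treat square submatrices. For $m=2n$, fixed $\beta=\kappa(W)\ge9$, fixed $\varepsilon\le\beta^{-3}$ and large $n$, they show that order

$$\beta^{1/4}\sqrt{n\log(1/\varepsilon)}\tag{1.4}$$

operations are necessary, and that Algorithm 1.1 with a suitable $A_1$ attains this order.

We follow the hidden random matrix approach of [4, 5], in which the unobserved part of a random matrix keeps its distribution after each product. A solve destroys this property. We show that the conditional distribution changes only by a determinantal factor whose degree grows by at most two per solve, and that this degree limits the progress of later solves.

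Section 2 defines the methods and finds this conditional distribution. Section 3 gives the error bound for arbitrary subsystems. Section 4 compares Algorithm 1.1 with all methods based on square submatrices. Section 5 discusses the scope of the results.

We write $|\cdot|$ for the Euclidean norm, $\|v\|_B^2=v^{\mathrm T}Bv$, $\Pi_U$ for the orthogonal projector onto $U$, and $U\ominus K=U\cap K^\perp$. A Gaussian matrix has independent standard normal entries. The error of a vector $\hat v\in\mathbb R^m$ is

$$\operatorname{err}(\hat v)=\|\hat v-Ax^*\|_{W^{-1}}/\|b\|_{W^{-1}}.$$

Lower bounds for it apply in particular to $\hat v=A\hat x$.

## 2. Subsystem methods

A *subsystem method* is a measurable, possibly randomized algorithm in exact arithmetic. It is given $W$ and $b$, and learns about $A$ only through the following operations:

- (S1) a product $Ax$ or $A^{\mathrm T}w$;
- (S2) a solve with a square submatrix of $A$ of any size, or with its transpose;
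- (S3) the solution $x$ of $A^{\mathrm T}MAx=A^{\mathrm T}w+a$, together with $Ax$, where $M$ is positive semidefinite of rank at most $d$.

Operation (S3) has *order* $d\ge n$, and the others have order $n$. The data of an operation may depend on all earlier results. Singular systems are refused, and all other computation is free.

A *submatrix method* uses only (S1) and (S2). Algorithm 1.1 and the SOR method in [14] are examples. Operation (S3) includes the solution of any generalized least squares problem with positive definite covariance formed from $d$ linear combinations of the observations.

Let $G$ be an $m\times n$ Gaussian matrix with leading $n\times n$ block $G_1$ and remaining block $G_2$. We use the random matrix

$$A=GG_1^{-1}=\begin{pmatrix}I\\P\end{pmatrix},\qquad P=G_2G_1^{-1}.\tag{2.1}$$

Its range $V$ is uniformly distributed. A *call* $(M,w)$, with $M$ positive semidefinite, returns

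$$v=\arg\min_{u\in V}\left(\tfrac12u^{\mathrm T}Mu-w^{\mathrm T}u\right)=A(A^{\mathrm T}MA)^{-1}A^{\mathrm T}w,\qquad y=w-Mv\in V^\perp.\tag{2.2}$$

For the matrix (2.1), each operation can be recovered from one call in which $\operatorname{rank}M$ is at most its order. Indeed, $x$ is the first block of $Ax$ and $a=A^{\mathrm T}\binom a0$. This settles (S3), and also (S1) on taking $M=\operatorname{diag}(I,0)$. A system with matrix $SA$ or $(SA)^{\mathrm T}$, where $S\in\mathbb R^{n\times m}$, is solved by taking $M=S^{\mathrm T}S$. A smaller square system is extended to a block triangular system of this form by appending rows of $I$. In (S1) and (S2), $M$ is a coordinate projector of rank $n$.

We also use *line queries*. Such a query specifies a subspace $L$ for which $V\cap L$, or $V^\perp\cap L$, is almost surely a line, and returns that line.

An alternating $h$-linear form $\lambda$ on $\mathbb R^N$ is a linear combination of the $h\times h$ minors of an $N\times h$ matrix. A *weight of degree $D$* is a finite sum $F$ of products $|\lambda_1|\cdots|\lambda_D|$. It is evaluated at a subspace by using an orthonormal basis $Q$. A random subspace *has weight $F$* if its density with respect to the uniform distribution is proportional to $F$. To *reweight* a distribution means to multiply its density by a given function and normalize. We use four facts.

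1. The range of a Gaussian matrix $G$ reweighted by $F(G)$ has weight $F$. This holds because, before reweighting, the range is independent of $\det G^{\mathrm T}G$.
2. A weight in $V$ is a weight of the same degree in $V^\perp$, since complementary minors of an orthogonal matrix agree up to sign.
3. On the subspaces with $X\subset V\subset Y^\perp$, a weight in $V$ is a weight of the same degree in $V\ominus X$.
4. By the Cauchy–Binet formula, $\Delta_M(V)=\det(Q^{\mathrm T}MQ)$ is a weight of degree two.

The first lemma is a Blaschke–Petkantschin formula (see [13]). We give the proof because its construction is needed again.

**Lemma 2.1.** *Let the $h$-dimensional subspace $V\subset\mathbb R^N$ have weight $F$. Let $L$ be a fixed subspace of dimension $N-h+t$, where $1\le t\le h$, and put $K=V\cap L$. Given $K$, the subspace $V\ominus K$ of $K^\perp$ has weight $|\lambda_0|^tF$, where $\lambda_0$ is the determinant of the coordinates along $L^\perp$.*

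**Proof.** By Bayes' rule we may take $F=1$. Let $G_0$ be a $p\times(p+t)$ Gaussian matrix. Choose $O$ uniformly among the orthogonal matrices whose first $t$ columns span $\ker G_0$. Then

$$G_0O=(0,B),\qquad B\text{ is Gaussian reweighted by }|\det B|^t.\tag{2.3}$$

Indeed, both distributions of $B$ are invariant under right orthogonal multiplication and give $BB^{\mathrm T}$ the Wishart distribution with $p+t$ degrees of freedom.

Write $V=\operatorname{range}G$ with $G$ Gaussian, and apply (2.3) to the $h-t$ rows along $L^\perp$. In the coordinates $L^\perp\oplus L$,

$$GO=\begin{pmatrix}0&B\\ \Gamma&G_3\end{pmatrix},\tag{2.4}$$

where $B,\Gamma,G_3$ are independent and $\Gamma,G_3$ are Gaussian. Thus $K=\operatorname{range}\Gamma$. Given $K$, the projections of the last $h-t$ columns onto $K^\perp$ form a Gaussian matrix reweighted by $|\det B|^t$. □

**Lemma 2.2.** *Let the $h$-dimensional subspace $V\subset\mathbb R^N$ have weight $F$. Fix a call $(M,w)$ with $\operatorname{rank}M\ge h$ for which $v\ne0$ and $y\ne0$ almost surely. Given $(v,y)$, the subspace $V\cap v^\perp$ of $\{v,y\}^\perp$ has weight $\Delta_MF$.*

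**Proof.** Again take $F=1$. Let $\mu$ be the uniform distribution of $V$, and let $\mu_{v,y}$ be the uniform distribution on $\{V:v\in V,\ y\perp V\}$. For continuous $\phi$ put

$$\bar\phi(v,y)=\int\phi\,\Delta_M\,d\mu_{v,y}\Big/\int\Delta_M\,d\mu_{v,y}.$$

We must show that, for every bounded continuous $\psi$,

$$\mathbf E\big[(\phi(V)-\bar\phi(v,y))\,\psi(v,y)\big]=0.\tag{2.5}$$

Let $w$ vary, and integrate the left side against a continuous function $\chi(w)$ of compact support. For fixed $V$, the map $(v,y)\mapsto Mv+y$ from $V\times V^\perp$ to $\mathbb R^N$ has Jacobian $\Delta_M(V)$. The integral is therefore

$$\int\chi(Mv+y)\,\psi(v,y)\,(\phi(V)-\bar\phi(v,y))\,\Delta_M(V)\,dv\,dy\,\mu(dV).$$

The measure $dv\,dy\,\mu(dV)$ is orthogonally invariant, so its conditional distribution of $V$ given $(v,y)$ is $\mu_{v,y}$. Hence the integral vanishes, and (2.5) holds for almost every $w$.

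Now let such vectors tend to the given $w$. For almost every $V$, the pair $(v,y)$ depends continuously on $w$. The bounded function $\bar\phi$ is continuous at the limiting pair, because $v,y\ne0$ and $\Delta_M(V)>0$. Dominated convergence gives (2.5). □

Consider an adaptive sequence of calls and line queries. Its *history* consists of the random choices of the method and all answers received. Let $X\subset V$ and $Y\subset V^\perp$ be the spans of the answers, and put

$$Z=X\oplus Y,\qquad H=Z^\perp,\qquad V'=V\cap H.$$

Each step increases $\dim X$ and $\dim Y$ by at most one.

**Lemma 2.3.** *After fewer than $\min\{n,m-n\}$ steps, and given the history, the subspace $V'$ of $H$ has a weight of degree $\dim X+\dim Y$.*

**Proof.** We use induction. Put $N=\dim H$ and $h=\dim V'$.

Consider a line query for $V$. If $L\cap X\ne\{0\}$, the answer is already known. Otherwise $\Pi_H$ is injective on $L\cap Y^\perp$ and maps $V\cap L$ onto $V'\cap L'$, where

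$$L'=\Pi_H(L\cap Y^\perp).\tag{2.6}$$

Since $V'$ has a density and this intersection is a line, $\dim L'=N-h+1$. Lemma 2.1 applies with $t=1$. Queries for $V^\perp$ are symmetric.

Consider a call $(M,w)$. If $M$ is not definite on $X$, refusal is certain. Otherwise, regard the quadratic in (2.2) as a function on $X\oplus H$ and minimize over the $X$-component. This gives a known quadratic on $H$, with data $(M',w')$, where $M'$ is a positive semidefinite Schur complement and

$$\operatorname{rank}M'\le\operatorname{rank}M-\dim X.\tag{2.7}$$

The call is equivalent to the call $(M',w')$ for $V'$, whose answers are $v'=\Pi_Hv$ and $y'=\Pi_Hy$.

If $\operatorname{rank}M'<h$ or $w'=0$, nothing is learned. Otherwise the call is accepted and $v'\ne0$, almost surely. The equality $y'=0$ requires that $w'\in\operatorname{range}M'$ and that $V'$ meet

$$L''=\{u\in H:M'u\in\mathbb Rw'\},\qquad\dim L''=N-\operatorname{rank}M'+1,$$

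nontrivially. This has probability zero unless $\operatorname{rank}M'=h$. If $\operatorname{rank}M'=h$ and $w'\in\operatorname{range}M'$, then $y'=0$ and the call is equivalent to the line query $V'\cap L''$. In all remaining cases Lemma 2.2 applies, and both $\dim Z$ and the degree increase by two. □

## 3. Error bound

We first show that a weight of low degree can move an answer only a little towards a known direction.

**Lemma 3.1.** *Let $V\subset\mathbb R^N$ have dimension $h$ and weight $|\lambda_0|^\tau F$, where $\lambda_0$ is an alternating form and $F$ has degree $D$. Let $L,t,K$ be as in Lemma 2.1. Fix a vector $b$ with $\Pi_Lb\ne0$ and a subspace $U$ containing $b$. Put $L_1=L\ominus(K\cap b^\perp)$, so that $\dim L_1=N-h+1$.*

*Conditionally on suitable auxiliary variables, which determine $L_1$, there is a subspace $U_1$ with*

$$\Pi_{L_1}U\subset U_1\subset L_1,\qquad\dim U_1\le\dim U+D+1,$$

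*such that $\Pi_Kb$ is a nonzero multiple of $g=g_1+g_2$. Here $g_1\in U_1$ and $g_2$ are independent, $g_2$ is standard Gaussian in $L_1\ominus U_1$, and $|g_1|^2$ is chi-squared with $\dim U_1+t-1+\tau+D$ degrees of freedom.*

*In particular, if $\dim U\le2$ and $N-h>D+4$, then*

$$\mathbf E\frac{|b|^2}{\operatorname{dist}(b,K)^2}\le\mathbf E\frac{|g|^2}{\operatorname{dist}(g,U)^2}\le\frac{N-h+t+\tau+D-2}{N-h-D-4}.\tag{3.1}$$

**Proof.** Start from (2.4) for the uniform distribution, and apply (2.3) to the row of $\Gamma$ along $\Pi_Lb$. This replaces $\Gamma$ by $(\Gamma',g_0)$ with independent parts. The matrix $\Gamma'$ is Gaussian in $L\cap b^\perp$, and $g_0$ is Gaussian in $L$ reweighted by $|b^{\mathrm T}g_0|^{t-1}$. We have $\operatorname{range}\Gamma'=K\cap b^\perp$. The vector $g=\Pi_{L_1}g_0$ is parallel to $\Pi_Kb$ and satisfies $b^{\mathrm T}g=b^{\mathrm T}g_0$.

Now reweight by $|\lambda_0|^\tau F$. The result is a mixture over the summands of $F$. Condition on the summand and on $B,G_3,\Gamma'$. Every alternating form of the columns then becomes a linear form in $g$. Thus $g$ is Gaussian in $L_1$, reweighted by

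$$|b^{\mathrm T}g|^{t-1}\,|a_0^{\mathrm T}g|^\tau\,|a_1^{\mathrm T}g|\cdots|a_D^{\mathrm T}g|,\qquad a_i\in L_1.$$

Let $U_1$ be spanned by $\Pi_{L_1}U$ and the $a_i$. The last expression depends only on $g_1=\Pi_{U_1}g$ and is homogeneous of degree $t-1+\tau+D$. Polar coordinates in $U_1$ give the stated distribution.

The first inequality in (3.1) holds because $\operatorname{dist}(b,K)/|b|$ is the sine of the angle between $b$ and $g$. For the second, use $\operatorname{dist}(g,U)\ge|g_2|$, $\dim U_1\le D+3$, and $\mathbf E(1/\chi^2_\nu)=1/(\nu-2)$. □

When $t=1$, the vector $g$ spans $K$ and $L_1=L$. When $\Pi_Lb=0$, the bound for $\operatorname{dist}(b,K)$ is trivially true.

**Theorem 3.2.** *Fix a symmetric positive definite $W$, a vector $b\ne0$, and orders $d_0,\dots,d_{k-1}\ge n$ with $3k+5<\min\{n,m-\max_jd_j\}$. Put*

$$\rho_j=\frac{(n-3j-5)(m-d_j-3j-5)}{(d_j+j)(m-n+j)},\qquad\gamma_k=\frac{(n-3k-5)(m-n-3k-5)}{m^2}.$$

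*Apply any subsystem method with $k$ operations of these orders to the coefficient matrix $W^{1/2}A$, with $A$ as in (2.1). Its output satisfies, for every $\delta>0$,*

$$\mathbf P\Big\{\operatorname{err}(\hat v)^2\le\delta^2\gamma_k\prod_{j=0}^{k-1}\rho_j\Big\}\le\delta.\tag{3.2}$$

**Proof.** Each operation on $W^{1/2}A$ is recovered from one call for $A$ of the same order. Multiplying $b$ and $\hat v$ by $W^{-1/2}$, we may assume $W=I$.

After $j$ calls, put $b_j=\Pi_Hb$, $p=\dim X$ and $q=\dim Y$. Then $p,q\le j$. By Lemma 2.3, $V'$ has dimension $h=n-p$ in a space of dimension $N=m-p-q$, and has a weight $F$ of degree $D=p+q$. We work inside $H$, conditionally on the history. A refused call leaves $b_j$ unchanged, so assume that the next call is accepted.

Put $s=d_j-n$. By (2.7), there is a subspace $\mathcal S$ of dimension $h+s+1$ containing $w'$ and $\operatorname{range}M'$. The answer $y'$ lies in

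$$K=V'^\perp\cap\mathcal S,\qquad\dim K=s+1.$$

Let $b'=b_j-\Pi_Kb_j$. Applying (3.1) to $V'^\perp$, with $t=s+1$ and $\tau=0$, gives

$$\mathbf E\frac{|b_j|^2}{|b'|^2}\le\frac{h+s+D-1}{h-D-4}\le\frac{d_j+j}{n-3j-5}.\tag{3.3}$$

Next condition on $K$. This is done only for the estimate, and $K$ is not added to the history. By Lemma 2.1 and duality, $V'$ has weight $|\lambda_0|^{s+1}F$ in $K^\perp$, where $\lambda_0$ is the determinant of the coordinates along $\mathcal S\ominus K$.

The quadratic minimized by $v'$ depends only on the projection onto $\mathcal S$, and $\Pi_{\mathcal S}V'=\mathcal S\ominus K$. Hence $\bar v=\Pi_{\mathcal S}v'$ is determined by $K$. Unless $v'=0$, the vector $v'$ spans

$$V'\cap(\mathbb R\bar v\oplus\mathcal S^\perp).\tag{3.4}$$

Apply (3.1) in $K^\perp$, with $t=1$ and $\tau=s+1$. We obtain

$$\mathbf E\Big[\frac{|b'|^2}{\operatorname{dist}(b',\mathbb Rv')^2}\,\Big|\,K\Big]\le\frac{N-h+D-1}{N-h-s-D-5}\le\frac{m-n+j}{m-d_j-3j-5},\tag{3.5}$$

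which is also true if $v'=0$. Since $y'\in K$, we have $|b_{j+1}|\ge\operatorname{dist}(b',\mathbb Rv')$. Combining (3.3) and (3.5) and iterating gives

$$\mathbf E\frac{|b|^2}{|b_k|^2}\le\prod_{j=0}^{k-1}\rho_j^{-1}.\tag{3.6}$$

Finally, condition on the complete history. Put $u=\Pi_{V'}b_k=\Pi_HAx^*$ and $U=\operatorname{span}\{b_k,\Pi_H\hat v\}$. Then

$$|\hat v-Ax^*|\ge\operatorname{dist}(u,U),\qquad|u|=\operatorname{dist}(b_k,V'^\perp).$$

Applying (3.1) with $L=H$, once to $V'$ and once to $V'^\perp$, gives

$$\mathbf E\frac{|u|^2}{|\hat v-Ax^*|^2}\le\frac m{m-n-3k-5},\qquad\mathbf E\frac{|b_k|^2}{|u|^2}\le\frac m{n-3k-5}.$$

By the Cauchy–Schwarz inequality, the conditional mean of $|b_k|/|\hat v-Ax^*|$ is at most $\gamma_k^{-1/2}$. With (3.6), this yields $\mathbf E[1/\operatorname{err}(\hat v)]\le(\gamma_k\prod_j\rho_j)^{-1/2}$. Markov's inequality proves (3.2). □

The same calculation shows that conjugate gradients with one fixed subsystem nearly attains this bound. Beta variables of the kind that appear below are familiar from the bidiagonal model of the Jacobi ensemble [6].

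**Theorem 3.3.** *Let $W=I$, let $A$ be as in (2.1), and let $M$ be a fixed orthogonal projector of rank $d\ge n$ with $Mb=0$. Let $x^{(k)}$ be the $k$th conjugate gradient iterate for the normal equations, started from zero and preconditioned by $A^{\mathrm T}MA$. If $k+1<\min\{n,m-d\}$, then $x^{(k)}$ is obtained with $k$ operations of order $d$, and*

$$\mathbf E\operatorname{err}(Ax^{(k)})^2\le\prod_{j=0}^{k-1}\rho_j^+,\qquad\rho_j^+=\frac{(n-j)(m-d-j-1)}{(d+j+1)(m-n+j+1)}.\tag{3.7}$$

**Proof.** Make the calls $(M,b_j)$. Since $A^{\mathrm T}b_j=A^{\mathrm T}(b-\Pi_Xb)$, the space $X$ is the image under $A$ of the preconditioned Krylov subspace. Thus $Ax^{(k)}=\Pi_Xb$ and $|Ax^{(k)}-Ax^*|\le|b_k|$.

We claim that after $j$ calls, $p=q=j$, the matrix $M'$ is an orthogonal projector of rank $d-j$ with $M'b_j=0$, and $V'$ has weight $\Delta_{M'}^j$. Suppose this holds for $j$. Then $w'=b_j\notin\operatorname{range}M'$, so Lemma 2.2 applies. The next Schur complement is the projector onto $\operatorname{range}M'\ominus\mathbb RM'v'$. It annihilates $b_j,v',y'$, and hence $b_{j+1}$. The Schur determinant formula gives the claimed weight for $j+1$.

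In the preceding proof take $\mathcal S=\operatorname{range}M'\oplus\mathbb Rb_j$. Then $\bar v+y'$ is a positive multiple of $b_j$. Therefore $y'$ is parallel to $\Pi_Kb_j$, $\bar v$ is parallel to $b'$, and $|b_{j+1}|=\operatorname{dist}(b',\mathbb Rv')$. Moreover,

$$\Delta_{M'}=\lambda_0^2\,|\Pi_Kb_j|^2/|b_j|^2.$$

Under the uniform distribution, $K$ is uniform in $\mathcal S$ and independent of $|\lambda_0|$. After reweighting, $|b'|^2/|b_j|^2$ is therefore beta distributed with parameters $(n-j)/2$ and $(s+2j+1)/2$.

Given $K$, the weight of $V'$ is $|\lambda_0|^{s+2j+1}$. As in Lemma 3.1, the line (3.4) is spanned by a Gaussian vector $g$ in dimension $m-d-j$, reweighted by $|\bar v^{\mathrm T}g|^{s+2j+1}$. Hence $|b_{j+1}|^2/|b'|^2$ is beta distributed with parameters $(m-d-j-1)/2$ and $(s+2j+2)/2$. The product of the two means is $\rho_j^+$. □

Let $n/m$ and $d/m$ tend to distinct limits in $(0,1)$, with $k$ fixed. For operations of order $d$, both $\rho_j$ and $\rho_j^+$ tend to the rate (1.3), and $\gamma_k$ tends to a positive constant independent of $k$. Additional operations of order $n$ contribute factors tending to one. Thus adaptive choice of the subsystems cannot improve the rate.

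For $m=2n$, $d=n$ and $1\ll k\ll n$, the products in (3.2) and (3.7) are $\exp(-(4+o(1))k^2/n)$ and $\exp(-(2+o(1))k^2/n)$, respectively.

## 4. Comparison results

Throughout this section $m=2n$. We begin with an upper bound for Algorithm 1.1, obtained by the standard treatment of outlying eigenvalues [2]. Singular values are listed in decreasing order.

**Lemma 4.1.** *Let $\kappa(W)=\beta$, $4\le j<n$, and $\sigma_{j+1}(P)\le17n/j$. After $2j$ steps, Algorithm 1.1 satisfies*

$$\operatorname{err}(\hat v)\le2\exp\Big(-\frac{j^2}{9n\sqrt\beta}\Big).\tag{4.1}$$

*The hypothesis on $P$ holds for every $A$ if the rows of $A_1$ maximize $|\det A_1|$. For the matrix (2.1) and its first $n$ rows, it holds with probability at least $1-2^{-j}-e^{-n/2}$.*

**Proof.** Scale $W$ so that its least eigenvalue is one. Then $I+PP^{\mathrm T}\preceq E\preceq\beta(I+PP^{\mathrm T})$, so all but the $j$ largest eigenvalues of $E$ lie in $[1,\beta(18n/j)^2]$. Take the Chebyshev residual polynomial of degree $j$ for this interval. Multiply it by the $j$ linear factors that equal one at zero and vanish at the largest eigenvalues. These factors have modulus at most one at the other eigenvalues. Since

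$$\|\hat v-Ax^*\|_{W^{-1}}=\|r_2^{(2j)}-r_2^*\|_E,\qquad\|r_2^*\|_E\le\|b\|_{W^{-1}},$$

the minimization property of conjugate gradients gives (4.1).

Up to sign, each minor of $P$ is an $n\times n$ minor of $A$ divided by $\det A_1$. If $|\det A_1|$ is maximal, the Cauchy–Binet formula gives $\sigma_j(P)^{2j}\le\binom nj^2$, so $\sigma_j(P)\le en/j$.

For (2.1), let $\tilde G$ consist of $n-j$ rows of $G_1$. Interlacing gives $\sigma_{j+1}(P)\le\|G_2\|_2\|\tilde G^+\|_2$. By [10, Proposition 10.4], $\|\tilde G^+\|_2\le2e\sqrt n/(j+1)$ except with probability $2^{-j}$. By Gaussian concentration, $\|G_2\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. □

For the lower bound, keep $A$ as in (2.1) and let the observations be correlated in pairs:

$$J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad\zeta=\frac{\sqrt\beta-1}{\sqrt\beta+1},\quad W=(I+\zeta J)(I-\zeta J)^{-1},\quad b=\frac c{1-\zeta},\tag{4.2}$$

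where $c$ is a fixed unit vector with $Jc=c$. The eigenvalues of $W$ are $\beta^{\pm1/2}$, and $\|b\|_{W^{-1}}^2=(1-\zeta^2)^{-1}\le\sqrt\beta$.

Put $R=2\Pi_V-I$, $v^*=Ax^*$ and $c_j=(JR)^jc$. Multiplying $b=v^*+Wr^*$ by $I-\zeta J$ gives $c=(I-\zeta JR)(v^*+r^*)$. Hence

$$v^*=\frac12\sum_{j\ge0}\zeta^j(c_j+Rc_j).\tag{4.3}$$

This is a series in two reflections of the type used by Eyre and Milton [8]. In the spirit of the chain arguments of [12], we show that a method with few operations cannot reach its late terms.

A call made by a submatrix method has $M=\Pi_{\mathcal S}$ for a coordinate subspace $\mathcal S$ of dimension $n$. Almost surely, $V^\perp\cap\mathcal S=V\cap\mathcal S^\perp=\{0\}$ for all such $\mathcal S$. The call can therefore be replaced by two line queries:

$$V^\perp\cap(\mathcal S+\mathbb Rw)\ \text{ determines }y,\qquad V\cap(\mathcal S^\perp+\mathbb R(w-y))\ \text{ determines }v.\tag{4.4}$$

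The first is void if $w\in\mathcal S$, and the second if $w=y$. Let $Z_t$ be the space $Z$ after $t$ of these queries. Let $z_t$ be a unit vector spanning $Z_t\ominus Z_{t-1}$, or zero if nothing is added. Each $Z_t$ is invariant under $R$.

Below, $C$ denotes absolute constants and $o(1)$ denotes convergence to zero in probability as $n\to\infty$. The method may vary with $n$, so the conclusions are uniform over methods.

**Lemma 4.2.** (a) *Suppose that a submatrix method makes $k=O(\sqrt n)$ operations, and put $\eta_t=|\Pi_{Z_t}Jz_t|^2+(c^{\mathrm T}z_t)^2$. For large $n$ and $1\le t\le2k$,*

$$\mathbf E\eta_t^2\le C(k/n)^2.$$

(b) *Consider a history of $O(\sqrt n)$ arbitrary calls and line queries. Let it determine a unit vector $f\in H$ and a subspace $U$ of dimension $O(\sqrt n)$. Then $|\Pi_URf|$, $f^{\mathrm T}Rf$ and $(Rf)^{\mathrm T}J(Rf)$ are all $o(1)$.*

**Proof.** Let $\omega$ be uniform on the unit sphere of a subspace $\mathcal L$ of dimension at least $n/2$. By concentration on the sphere,

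$$\mathbf E\Big|\omega^{\mathrm T}J\omega-\frac{\operatorname{tr}(J\Pi_{\mathcal L})}{\dim\mathcal L}\Big|^4\le\frac C{n^2}.\tag{4.5}$$

(a) Condition on the earlier history and assume that the query adds a vector. Apply Lemma 3.1 to the reduced line query (2.6), with $U$ containing $\Pi_H(JZ_{t-1}+\mathbb Rc)$ and of dimension $O(k)$. Up to sign,

$$z_t=u+\sqrt{1-|u|^2}\,\omega,$$

where $u\in U_1$ and $\omega$ is uniform on the sphere of $\mathcal L=L'\ominus U_1$. The variable $|u|^2$ is beta distributed with parameters $O(k)$ and $n/2-O(k)$. Thus $\mathbf E|u|^4\le C(k/n)^2$. Since $\omega$ is orthogonal to $JZ_{t-1}$ and $c$,

$$\eta_t\le2|u|^2+\big(3|u|+|\omega^{\mathrm T}J\omega|\big)^2.$$

By (2.6) and (4.4), $\mathcal L$ and a coordinate subspace have an intersection of codimension $O(k)$ in each. The diagonal of $J$ is zero, so $\operatorname{tr}(J\Pi_{\mathcal L})=O(k)$. Now use (4.5).

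(b) Apply Lemma 3.1 to $V'$ with $L=H$, the vector $f$, and the subspace $\Pi_HU+\mathbb Rf$. Both $|g_1|^2$ and $|g_2|^2$ have $n+O(\sqrt n)$ degrees of freedom. Hence $z=\Pi_Vf/|\Pi_Vf|$ satisfies

$$|\Pi_Vf|^2=(f^{\mathrm T}z)^2\le|\Pi_{U_1}z|^2=\tfrac12+o(1).$$

The same argument for $V^\perp$ gives $|\Pi_Vf|^2\ge\frac12-o(1)$. It follows that $z=(f+\omega)/\sqrt2+o(1)$, where, up to sign, $\omega$ is uniform on the sphere of $\mathcal L=L_1\ominus U_1$. Therefore

$$Rf=2(f^{\mathrm T}z)z-f=\omega+o(1).$$

The vector $\omega$ is orthogonal to $U$ and $f$, which proves the first two assertions.

The projector $\Pi_{\mathcal L}$ differs from $I-\Pi_V$ by a matrix of rank $O(\sqrt n)$ and norm at most one. Unconditionally, $V$ is uniform. Applying (4.5) to each vector of a random orthonormal basis of $V$ gives $\mathbf E|\operatorname{tr}(J\Pi_V)|=O(\sqrt n)$. Thus $\operatorname{tr}(J\Pi_{\mathcal L})/n=o(1)$, and (4.5) proves the last assertion. □

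The next lemma says that the part of $Rc_j$ outside $Z$ is nearly orthogonal to every known subspace of small dimension.

**Lemma 4.3.** *Let a history of $O(\sqrt n)$ line queries determine a subspace $U$ of dimension $O(\sqrt n)$. For every fixed $j\ge0$,*

$$|\Pi_U(I-\Pi_Z)Rc_j|=o(1).$$

**Proof.** Enlarge $U$ so that it contains $c$ and $Z$ and is invariant under $J$. We extend the history by $j+1$ auxiliary calls, starting with $Z^0=Z$. At stage $i$ the vector $c_i$ is known. Choose a unit vector $f_i\perp Z^i$ with $c_i\in Z^i+\mathbb Rf_i$, and make the call $(I,f_i)$. It reveals $\tilde f_i=Rf_i$, and the span of the answers becomes

$$Z^{i+1}=Z^i\oplus\operatorname{span}\{f_i,\tilde f_i\}.$$

It also determines $Rc_i$ and $c_{i+1}$.

At stage $i$, apply Lemma 4.2(b) to the span of $U$ and the vectors $J\tilde f_p$ with $p<i$. For all $i,p\le j$ we obtain

$$f_i^{\mathrm T}\tilde f_i=o(1),\qquad|\Pi_U\tilde f_i|=o(1),\qquad\tilde f_i^{\mathrm T}J\tilde f_p=o(1).\tag{4.6}$$

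In particular, $f_0,\tilde f_0,\dots,f_j,\tilde f_j$ are orthonormal up to $o(1)$, and all are orthogonal to $Z$.

We show by induction on $i\le j$ that $\tilde f_p^{\mathrm T}c_i=o(1)$ for all $p\le j$. For $i=0$ this follows from $c\in U$. Suppose it holds for $i$. Expanding $c_i\in Z^{i+1}$ in the vectors above and applying $R$ gives

$$Rc_i=R\Pi_Zc_i+\sum_{p\le i}(f_p^{\mathrm T}c_i)\,\tilde f_p+o(1).\tag{4.7}$$

Now multiply by $J$. Since $JR\Pi_Zc_i\in U$, (4.6) gives the assertion for $i+1$. Finally, (4.7) with $i=j$, together with (4.6), proves the lemma. □

**Theorem 4.4.** *There is an absolute constant $c_*>0$ with the following property. Let $\beta\ge9$, $0<\varepsilon\le\beta^{-3}$ and $n\ge n_0(\beta,\varepsilon)$. On the problem (2.1), (4.2), every submatrix method that makes at most*

$$c_*\,\beta^{1/4}\sqrt{n\log(1/\varepsilon)}$$

*operations has $\operatorname{err}(\hat v)>\varepsilon$ with probability at least $4/5$.*

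**Proof.** Let $\ell$ be the largest integer with $\zeta^\ell\ge4\sqrt\beta\,\varepsilon$. Since $\beta\ge9$, we have $\zeta\ge\frac12$ and $\log(1/\zeta)\le2.1/\sqrt\beta$. Consequently

$$2^{-\ell}\le\zeta^\ell<8\sqrt\beta\,\varepsilon\le\sqrt\varepsilon\le\frac1{8\sqrt\beta},\qquad\ell\ge\frac15\sqrt\beta\log\frac1\varepsilon.\tag{4.8}$$

By adding void operations, we may assume that their number is $k=\lfloor c_*\sqrt{5\ell n}\rfloor$.

We first bound $|\Pi_{Z_{2k}}c_\ell|$. Divide the $2k$ line queries into $T$ consecutive groups of nearly equal length, ending at $t_1,\dots,t_T$, and put $t_0=0$. The number $T$ will depend only on $\ell$. Define

$$N_i=Z_{t_i}\ominus Z_{t_{i-1}},\qquad\theta_i=2\sum_{t_{i-1}<t\le t_i}\eta_t.$$

Since $J$ is symmetric,

$$\|\Pi_{N_i}J\Pi_{Z_{t_i}}\|_F^2\le\theta_i,\qquad|\Pi_{N_i}c|^2\le\theta_i.\tag{4.9}$$

Lemma 4.2(a) and Minkowski's inequality give $(\mathbf E\theta_i^2)^{1/2}\le Cc_*^2\ell/T$. Choose the absolute constant $c_*$ small, and then $T$ large. By Markov's inequality, the event

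$$\sum_i\theta_i\le\frac\ell{100},\qquad\max_i\theta_i\le\frac1{64}\tag{4.10}$$

has probability at least $9/10$. We work on this event.

Put $a_{j,i}=|\Pi_{Z_{t_i}}c_j|^2$ for $j\ge0$, and $a_{-1,i}=1$. For $j\ge1$,

$$\Pi_{N_i}c_j=\Pi_{N_i}J\Pi_{Z_{t_i}}Rc_{j-1}+\Pi_{N_i}J(I-\Pi_{Z_{t_i}})Rc_{j-1}.$$

The last term is $o(1)$ by Lemma 4.3, applied at time $t_i$ with $U=JN_i$. Since $R$ commutes with $\Pi_{Z_{t_i}}$, (4.9) yields

$$a_{j,i}\le a_{j,i-1}+\theta_ia_{j-1,i}+o(1),\qquad a_{j,0}=0,\qquad0\le j\le\ell.$$

The coefficient of $\xi^{j+1}$ in $\prod_{p\le i}(1-\xi\theta_p)^{-1}$ satisfies the same recurrence with equality and without the error term. There are only finitely many pairs $(j,i)$, so this coefficient bounds $a_{j,i}$ up to $o(1)$. Evaluating the product at $\xi=32$ and using (4.10), we obtain

$$|\Pi_{Z_{2k}}c_\ell|^2\le32^{-\ell}\exp\Big(64\sum_i\theta_i\Big)+o(1)\le16^{-\ell}+o(1).\tag{4.11}$$

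We now show that an accurate output requires a larger projection. Lemma 4.3 for the empty history gives $c^{\mathrm T}Rc_j=o(1)$ for each fixed $j$. Also,

$$c_j^{\mathrm T}Rc_\ell=c^{\mathrm T}Rc_{j+\ell},\qquad c_j^{\mathrm T}c_\ell=c^{\mathrm T}Rc_{|j-\ell|-1}\quad(j\ne\ell),$$

where the first identity holds for all $j$. The series (4.3) converges uniformly in $n$, so

$$(v^*)^{\mathrm T}Rc_\ell=\tfrac12\zeta^\ell+o(1).$$

Suppose that $\operatorname{err}(\hat v)\le\varepsilon$. Then $|\hat v-v^*|\le\sqrt\beta\,\varepsilon\le\zeta^\ell/4$. By (4.3), $|v^*|\le\sqrt\beta$, so $|\hat v|\le2\sqrt\beta$. Lemma 4.3 at time $2k$, with $U=\mathbb R\hat v$, gives

$$\tfrac14\zeta^\ell-o(1)\le\hat v^{\mathrm T}Rc_\ell\le2\sqrt\beta\,|\Pi_{Z_{2k}}c_\ell|+o(1).$$

By (4.8), $\zeta^\ell/(8\sqrt\beta)>4^{-\ell}$, which is incompatible with (4.11). Thus the probability that both (4.10) and $\operatorname{err}(\hat v)\le\varepsilon$ hold tends to zero. The success probability is at most $1/10+o(1)$. □

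**Corollary 4.5.** *Let $\beta\ge9$ and $0<\varepsilon\le\beta^{-3}$ be fixed, and let $n\to\infty$. On the problem (2.1), (4.2), Algorithm 1.1 with the first $n$ rows reaches error $\varepsilon$, with probability tending to one, within $C\beta^{1/4}\sqrt{n\log(1/\varepsilon)}$ operations. Every submatrix method that succeeds with probability greater than $1/5$ needs at least an absolute constant fraction of this budget.*

*The same budget suffices for Algorithm 1.1 on every problem with $m=2n$ and $\kappa(W)\le\beta$, if a submatrix $A_1$ maximizing $|\det A_1|$ is supplied.*

**Proof.** Each step of Algorithm 1.1 uses a bounded number of operations (S1) and (S2). Apply Lemma 4.1 with $j=\lceil3\beta^{1/4}\sqrt{n\log(2/\varepsilon)}\,\rceil$, and then Theorem 4.4. □

## 5. Remarks and conclusions

Corollary 4.5 extends the comparison with SOR in [9, 14] to all submatrix methods, in the sense of worst-case order. In its range of parameters, no order of complexity is lost by keeping one submatrix $A_1$ and using $W$ only through products. Theorems 3.2 and 3.3 give the corresponding conclusion about keeping one subsystem when it has more than $n$ rows, with the exact asymptotic rate.

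The factor $\beta^{1/4}$ depends on the subsystems being submatrices of $A$. If one can factor suitable rows of $W^{-1/2}A$ instead, Lemma 4.1 applies with $\beta=1$. Theorem 3.2 shows that the factor $\sqrt n$ remains necessary for such methods.

The lower bounds count products and solves. They do not apply to methods that read the entries of $A$ or use the triangular factors of a subsystem separately. The cost of finding a submatrix of maximal determinant is not counted in Corollary 4.5. No such search is needed for the problems on which the lower bound is proved.

Theorem 4.4 is proved for $m=2n$ with $\beta$ and $\varepsilon$ fixed. We have not estimated $n_0(\beta,\varepsilon)$, and we do not know whether (1.4) remains necessary until it reaches the finite termination bound $n$.
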